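# Optimal Spectral Matrix Sensing from Adaptive Rank-one Measurements with Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many rank-one measurements $u^\top A_\star u$ of a positive definite matrix $A_\star\in\mathbb R^{n\times n}$ are needed to find $A$ with $(1-\delta)A_\star\preceq A\preceq(1+\delta)A_\star$. Qin, Song and Zhang [QSZ23] reached this guarantee using a ground-truth oracle and left the problem without the oracle open. We solve it in the model where the vectors are chosen adaptively and each value is multiplied by independent noise from a fixed law with mean one, finite variance and finite Fisher information.

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $A_\star$. If $\delta$ is below an absolute constant and $\kappa=\lambda_1/\lambda_n\le\exp(e^n)$, the optimal number of measurements is

$$\Theta\Big(\frac{n^3}{\delta^2}+\sum_{i<j} i\,\log\frac{\lambda_i}{\lambda_j}\Big).$$

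One efficient algorithm attains this bound without knowing the spectrum. No algorithm does better, even if it is told every eigenvalue up to a factor of two. The constants depend only on the noise law.

## 1 Introduction

In rank-one matrix sensing, an unknown matrix $A_\star$ is observed through values $u^\top A_\star u$ of its quadratic form. Such a value may be a variance along a direction, a received power, or a squared distance. Two questions organize the subject [QSZ23]:

- **Compression:** which vectors should be measured, and how many?
- **Reconstruction:** how quickly can the matrix be computed from the answers?

Most known results assume that $A_\star$ has low rank. Qin, Song and Zhang [QSZ23] dropped this assumption and proposed two goals for a general positive definite matrix. The weaker goal is to fit the observed values. The stronger goal is a *spectral approximation*, which preserves the quadratic form in every direction up to a factor $1\pm\delta$. This is what is needed to use the estimate as a metric or a preconditioner. They reach the stronger goal only with an oracle that maps $A$ to $A_\star^{-1/2}AA_\star^{-1/2}$, and their Appendix C leaves the problem without this oracle open.

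With exact measurements, the vectors $e_i$ and $e_i+e_j$ reveal every entry of $A_\star$. This method is fragile, because a small relative error in the entries can erase the small eigenvalues. We therefore study the following formulation.

**Problem 1.1 (Noisy spectral matrix sensing).** Let $n\ge2$, and let $A_\star\in\mathbb R^{n\times n}$ be an unknown positive definite matrix. In step $t$ the algorithm picks $u_t\in\mathbb R^n$, possibly depending on earlier answers, and receives

$$b_t=\xi_t\cdot u_t^\top A_\star u_t .$$

The $\xi_t$ are independent copies of a positive random variable $\xi$. Given $\delta\in(0,1)$, output a symmetric matrix $A$ with

$$(1-\delta)A_\star\preceq A\preceq(1+\delta)A_\star. \tag{1}$$

**Assumption 1.2 (Noise).** For a known constant $K$:

1. $\mathbb E\xi=1$ and $\mathbb E\xi^2\le K$;
2. $\log\xi$ has a continuously differentiable density $\rho$ with Fisher information $\int(\rho')^2/\rho\le K$.

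Our algorithm needs only Part 1, and our lower bounds need only Part 2. Both hold with $K=3$ when $\xi$ is a squared standard Gaussian. In that case Problem 1.1 is covariance estimation from a single projection $\langle u_t,x_t\rangle$ of each sample $x_t\sim\mathcal N(0,A_\star)$. The noise law is fixed throughout, and we do not determine how the answer changes as the noise tends to zero.

For $\lambda_1\ge\dots\ge\lambda_n>0$, define

$$H(\lambda):=\sum_{i<j} i\log\frac{\lambda_i}{\lambda_j}=\sum_{r=1}^{n-1}\frac{r(r+1)(n-r)}{2}\log\frac{\lambda_r}{\lambda_{r+1}}. \tag{2}$$

Let $\mathcal C(\lambda)$ be the set of positive definite matrices whose $i$-th largest eigenvalue lies in $[\lambda_i/2,2\lambda_i]$ for every $i$. The eigenvectors are unrestricted.

Our contributions are the following.

- We give an algorithm that uses $O(n^3/\delta^2+H(\lambda))$ measurements when $\lambda_1/\lambda_n\le\exp(e^n)$. It needs no information about the spectrum and loses no logarithmic factors.
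- We prove a matching lower bound for every spectrum and all sufficiently small $\delta$, against all adaptive algorithms. The proof uses a potential function built from the score of the posterior.
- We show that adaptivity is essential. For $n\ge6$ and $\delta<1/3$, vectors fixed in advance require $\Omega(n^2\kappa^2)$ measurements on matrices of condition number at most $\kappa$ (Appendix B).

The first two contributions combine into the main result.

**Theorem 1.3 (Informal version of Theorems 5.1 and 6.1).** *Suppose Assumption 1.2 holds, $\delta\le1/2000$, and $\lambda_1/\lambda_n\le\exp(e^n)$. The number of measurements needed to solve Problem 1.1 with probability $2/3$ for every $A_\star\in\mathcal C(\lambda)$ is*

$$\Theta\big(n^3/\delta^2+H(\lambda)\big).$$

*A single algorithm, which is not given $\lambda$, attains this bound.*

Thus the condition number $\kappa=\lambda_1/\lambda_n$ does not determine the cost.

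| Spectrum | Order of $H(\lambda)$ |
|---|---|
| $(\kappa,1,\dots,1)$ | $n\log\kappa$ |
| $(\kappa,\dots,\kappa,1)$ | $n^2\log\kappa$ |
| $r$ copies of $\kappa$ and $n-r$ copies of $1$ | $r^2(n-r)\log\kappa$ |
| geometric decay | $n^3\log\kappa$ |
| $\lambda_i=i^{-p}$ with $p>0$ | $pn^3$ |

**Corollary 1.4.** *Suppose Assumption 1.2 holds, $\delta\le1/2000$, and $4\le\kappa\le\exp(e^n)$. Over all matrices of condition number at most $\kappa$, the optimal number of measurements is $\Theta(n^3(\delta^{-2}+\log\kappa))$.*

## 2 Related Work

**Matrix sensing.** Recovery of low-rank matrices from random rank-one measurements is studied in [ZJD15, CZ15, CCG15]. The stability bounds in this line of work are additive, so they do not control eigenvalues below the noise level. The algorithms of [QSZ23] allow full rank and fit the observed values when the vectors are nearly orthogonal.

**Covariance estimation from projections.** The closest earlier result is due to Azizyan, Krishnamurthy and Singh [AKS18]. From one uniformly random projection of each of $m$ Gaussian samples, they obtain operator-norm error $\widetilde O(\|A_\star\|\sqrt{n^3/m})$. They also show that this is nearly optimal for such projections. Their bound gives Eq. (1) with $\widetilde O(n^3\kappa^2/\delta^2)$ samples. Adaptive projections for estimating the top eigenvector are analyzed in [SAR25]. The roles of energy and adaptivity in Gaussian state tomography, where the measurement model is different, are studied in [CGYZ26].

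**Iterative preconditioning.** Repeatedly whitening with a rough estimate is standard in private covariance estimation [KLSU19]. Repeatedly halving a ridge term is standard in spectral sparsification [KLM+14]. Our algorithm uses both ideas, together with truncation of heavy-tailed responses [FWZ21]. A direct combination of these ideas already gives $\widetilde O(n^3(\delta^{-2}+\log\kappa))$. The new part of our upper bound is the sharp dependence on all the eigenvalues.

**Lower bounds for adaptive queries.** Shamir [Sha13] proved that minimizing a quadratic from noisy values needs a number of queries quadratic in the dimension. Yu et al. [YWH+23] found the exact dependence on the Hessian. Both works use additive noise and estimate a vector. Packing arguments give bounds of order $n^2\log\kappa$ for private covariance estimation [AKT+23].

Our $n^3/\delta^2$ term is a standard argument in the style of the van Trees inequality [GL95]. Our $H(\lambda)$ term combines Stein's integration by parts [Ste81] with the recursion for self-normalized martingales of Lai and Wei [LW82]. To our knowledge, even the special case $\Omega(n^3\log\kappa)$ is new.

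## 3 Preliminary

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural, and $\log_+x=\max\{\log x,0\}$. The constants $c,C$ and those hidden in $O(\cdot)$ depend only on $K$, and may change from line to line. We set

$$h_i:=\sum_{j=1}^n\log_+(\lambda_i/\lambda_j),\qquad\text{so that}\qquad H(\lambda)=\sum_{i=1}^n i\,h_i .$$

### 3.1 Standard tools

**Fact 3.1 (Bernstein's inequality [BLM13]).** Let $X_1,\dots,X_N$ be independent copies of $X$. If $\mathbb E|X|^k\le\frac{k!}{2}\nu R^{k-2}$ for all integers $k\ge2$, then

$$\Pr\Big[\Big|\frac1N\sum_tX_t-\mathbb EX\Big|>\eta\Big]\le2\exp\Big(-\frac{N\eta^2}{2(\nu+R\eta)}\Big).$$

**Fact 3.2 ([Ver18]).** There is a set of at most $9^n$ unit vectors $v\in\mathbb R^n$ such that $\|E\|\le2\max_v|v^\top Ev|$ for every symmetric $E$. Also, an $a\times b$ matrix of independent standard Gaussians has expected operator norm at most $\sqrt a+\sqrt b$.

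**Fact 3.3.** For $x\ge0$, we have $\frac{x}{1+x}\le\log(1+x)\le\frac{x}{\sqrt{1+x}}$.

### 3.2 Estimation with additive error

For a known matrix $L$, measuring $A_\star$ at $Lg$ is the same as measuring $L^\top A_\star L$ at $g$. The next lemma is proved in Appendix A.

**Lemma 3.4.** *Fix a constant $C_0$ and let $M=L^\top A_\star L$, where $L\in\mathbb R^{n\times n}$. Under Part 1 of Assumption 1.2 there are two procedures, each failing with probability at most $e^{-C_0n}$.*

1. *$\mathrm{Trace}(L)$ uses $O(n)$ measurements and returns a number in $[\operatorname{tr}M,\,2\operatorname{tr}M]$.*
2. *If $\operatorname{tr}M\le D$ and $0<\eta\le D$, then $\mathrm{Estimate}(L,D,\eta)$ uses $O(nD^2/\eta^2)$ measurements and returns a symmetric $\widehat M$ with $\|\widehat M-M\|\le\eta$.*

## 4 Technique Overview

Eq. (2) has a simple heuristic reading. Suppose there is a gap after the $r$-th eigenvalue. The top eigenspace has $r(n-r)$ parameters, and each must be learned to about $\log(\lambda_r/\lambda_{r+1})$ digits. While the algorithm works through this gap, a measured value is a sum of about $r$ comparable squares. It can therefore be predicted up to relative error $r^{-1/2}$, and under constant noise it carries about $1/r$ bits.

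**Upper bound.** We first maintain a constant-factor approximation of $A_\star+\tau I$ and repeatedly halve $\tau$. When about $r$ eigenvalues exceed $\tau$, one halving costs $O(nr^2)$. This is the right cost until $r$ is a constant fraction of $n$.

After that point we freeze the directions that are already understood and work only on the remaining $k$ directions. A round costs $O(n^2k)$ and multiplies a determinant by $2^k$. Directions are frozen in blocks of geometrically decreasing size, with accuracies chosen so that both the errors and the costs are summable.

**Lower bound.** The heuristic is hard to justify directly. An adaptive algorithm can learn different directions to very different precisions, and the posterior is not Gaussian. The usual van Trees inequality involves the *expected* Fisher information, which becomes huge once a single random direction is known well.

We use a random information matrix instead. Write $A_\star=M^\top M$ and attach a matrix $J_i$, computed from the transcript, to the $i$-th row of $M$. Success forces $\sum_ii\log\det J_i$ to grow by about $H(\lambda)$. Integration by parts shows that a query can increase this sum by more than a constant only if it is correlated with the posterior score. Such a correlation lowers a nonnegative potential function, so the average growth per query is $O(1)$.

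## 5 Upper bound by adaptive preconditioning

This section proves the following theorem.

**Theorem 5.1 (Upper bound).** *Suppose Part 1 of Assumption 1.2 holds and $\delta\in(0,1)$. Let $A_\star$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$ with $\log(\lambda_1/\lambda_n)\le2e^n$. With probability at least $1-e^{-n}$, Algorithm 1 outputs a matrix satisfying Eq. (1) after*

$$O\big(n^3/\delta^2+H(\lambda)\big)$$

*measurements. It uses $O(n^2)$ arithmetic operations per measurement, where an eigendecomposition counts as $O(n^3)$ operations.*

Section 5.1 states the algorithm. Sections 5.2 and 5.3 analyze its first two phases, assuming that every call to Lemma 3.4 succeeds. Section 5.4 completes the proof.

### 5.1 Algorithm

The second phase maintains an invertible matrix $[V\;W]$, where $W$ has $k$ columns. We write

$$G=V^\top A_\star V,\qquad X=V^\top A_\star W,\qquad F=W^\top A_\star W,\qquad \Sigma=F-X^\top G^{-1}X .$$

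When $V$ has no columns, $\Sigma=F$. This phase uses two subroutines.

- $\mathrm{Block}(\epsilon)$: Let $s=\sqrt{n/k}$ and call $\mathrm{Estimate}([V\;\,sW],5n,\epsilon s)$. Return the upper right block divided by $s$ as $\widehat X$, and the lower right block divided by $s^2$ as $\widehat F$.
- $\mathrm{Reduce}(\epsilon)$: For each $l=0,1,\dots$ with $2^{-l}>\epsilon$, obtain $\widehat X$ from $\mathrm{Block}(2^{-l}/4)$ and set $W\gets W-V\widehat X$. Then return $\widehat F$ from $\mathrm{Block}(\epsilon/2)$.

**Algorithm 1: Spectral matrix sensing.**

1. *(Phase 1.)* Set $\tau\gets4\,\mathrm{Trace}(I)$ and $P\gets\tau I$.
2. Repeat:
   - Set $D\gets\mathrm{Trace}(P^{-1/2})$. If $D\ge n/2$, leave the loop.
   - Set $\widehat M\gets\mathrm{Estimate}(P^{-1/2},\max\{D,1\},1/10)$.
   - Set $\tau\gets\tau/2$, and then $P\gets P^{1/2}\widehat MP^{1/2}+\tau I$.
3. *(Phase 2.)* Let $V$ have no columns and set $W\gets(4P/3)^{-1/2}$.
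4. While $W$ has $k\ge1$ columns, set $\widehat F\gets\mathrm{Reduce}(1/20)$ and do one of the following.
   - *Stretch.* If more than $k/2$ eigenvalues of $\widehat F$ are at most $1/10$, set $W\gets W(\widehat F+I/10)^{-1/2}$.
   - *Freeze.* Otherwise set $\epsilon_k\gets(k/n)^{1/4}/2000$ and $\widehat F\gets\mathrm{Reduce}(\epsilon_k)$. Let $[U_1\;U_2]$ be an orthonormal eigenbasis of $\widehat F$, where $U_1$ belongs to the $\lceil k/2\rceil$ largest eigenvalues. Let $E=U_1^\top\widehat FU_1$. Set $V\gets[V\;\,WU_1E^{-1/2}]$, and then $W\gets WU_2$.
5. *(Phase 3.)* Set $\widehat M\gets\mathrm{Estimate}(V,2n,\delta/2)$ and return $A=V^{-\top}\widehat MV^{-1}$.

### 5.2 Analysis of the first phase

**Lemma 5.2.** *Phase 1 has $O(\log(n\kappa))$ rounds and uses $O(n^3+H(\lambda))$ measurements. The matrix $W$ in line 3 satisfies $W^\top A_\star W\preceq I$. Moreover, $\Delta:=-\log\det(W^\top A_\star W)$ satisfies $n^2\Delta=O(n^3+H(\lambda))$.*

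*Proof.* **The invariant.** We claim that every round starts with

$$\tfrac34(A_\star+\tau I)\preceq P\preceq\tfrac54(A_\star+\tau I). \tag{3}$$

This holds initially because $A_\star\preceq\tau I/4$. After an update, the new $P$ differs from $A_\star+\tau I/2$ by $P^{1/2}(\widehat M-M)P^{1/2}$, where $P$ and $\tau$ denote the old values and $M=P^{-1/2}A_\star P^{-1/2}$. We have

$$\pm P^{1/2}(\widehat M-M)P^{1/2}\preceq\tfrac1{10}P\preceq\tfrac18(A_\star+\tau I)\preceq\tfrac14(A_\star+\tau I/2),$$

where the first step uses Lemma 3.4 and the second uses Eq. (3). This proves the claim.

Let $d(\tau)=\sum_i\lambda_i/(\lambda_i+\tau)$. By Eq. (3), every round has $\frac45d(\tau)\le D\le\frac83d(\tau)$.

**The cost.** Call a round *full* if it does not leave the loop. The first round is full, since $D\le1/2$ there, and it has $\tau\le8n\lambda_1$. Every full round has $d(\tau)<5n/8$, which forces $\tau>\lambda_n/2$. So there are $O(\log(n\kappa))$ rounds.

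Let $\bar\tau$ be the value of $\tau$ at the start of the last full round. Each eigenvalue above $4\bar\tau$ contributes more than $4/5$ to $d(\bar\tau)$. Hence at least $n/5$ indices $j$ have $\lambda_j\le4\bar\tau$. Averaging over these $j$ gives

$$n\log_+(\lambda_i/\bar\tau)\le n\log4+5h_i\qquad\text{for every }i. \tag{4}$$

A full round costs $O(n+n\,d(\tau)^2)$. There are $O(\log(8n)+\log_+(\lambda_1/\bar\tau))$ rounds, so the first terms sum to $O(n^3+h_1)$ by Eq. (4). For the second terms,

$$n\sum_\tau d(\tau)^2\le n\sum_i2i\sum_\tau\min\Big\{1,\frac{\lambda_i}{\tau}\Big\}\le Cn\sum_ii\Big(1+\log_+\frac{\lambda_i}{\bar\tau}\Big)=O(n^3+H(\lambda)).$$

The first step expands the square and bounds each product by its smaller factor. The second step uses that $\tau$ ranges over $\bar\tau,2\bar\tau,4\bar\tau,\dots$. The last step is Eq. (4).

**The output.** Let $\tau$ be its final value. Eq. (3) gives $W^\top A_\star W\preceq I$ and

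$$\Delta\le n\log\tfrac53+\sum_j\log(1+\tau/\lambda_j).$$

The exit condition gives $d(\tau)\ge3n/16$. Eigenvalues below $\tau/16$ contribute at most $n/16$ to $d(\tau)$. Therefore $\lambda_i\ge\tau/16$ for all $i\le\lceil n/8\rceil$, and each such $i$ satisfies $\Delta\le Cn+h_i$. Multiplying by $i$ and summing over these indices gives $n^2\Delta=O(n^3+H(\lambda))$. ∎

### 5.3 Analysis of the second phase

We will show that every iteration of line 4 starts with

$$\|G-I\|\le\tfrac1{10},\qquad\Sigma\preceq I,\qquad\|X\|\le1. \tag{5}$$

We use the variational form of the Schur complement,

$$y^\top\Sigma y=\min_x\,(Vx+Wy)^\top A_\star(Vx+Wy). \tag{6}$$

**Claim 5.3.** *Suppose Eq. (5) holds and $\epsilon\le1/20$. Then $\mathrm{Reduce}(\epsilon)$ uses $O(n^2k/\epsilon^2)$ measurements and leaves $G$ and $\Sigma$ unchanged. Afterwards $\|X\|\le\epsilon$, and $\widehat F$ is within $\epsilon$ of both $F$ and $\Sigma$ in operator norm.*

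*Proof.* Eq. (5) gives $F\preceq3I$, so $\operatorname{tr}G+s^2\operatorname{tr}F\le5n$. By Lemma 3.4, $\mathrm{Block}(\epsilon')$ estimates $X$ and $F$ within $\epsilon'$. Its cost is $O(n^3/(\epsilon's)^2)=O(n^2k/\epsilon'^2)$.

The update $W\gets W-V\widehat X$ preserves $G$, and it preserves $\Sigma$ by Eq. (6). It replaces $X$ by

$$X-G\widehat X=(I-G)X-G(\widehat X-X).$$

If $\|X\|\le2^{-l}$, the new norm is at most $(0.1+1.1/4)2^{-l}\le2^{-l-1}$. So Eq. (5) persists, and the loop ends with $\|X\|\le\epsilon$. At that point $\|F-\Sigma\|\le\frac{10}9\epsilon^2\le\epsilon/2$. The costs form a geometric series. ∎

**Lemma 5.4.** *Phase 2 has $O(n+\Delta)$ iterations and uses $O(n^3+n^2\Delta)$ measurements. It ends with $\|V^\top A_\star V-I\|\le1/10$.*

*Proof.* Eq. (5) holds at the start by Lemma 5.2. We check that it persists, and we track the volume

$$\mathrm{vol}:=\det\big([V\;W]^\top A_\star[V\;W]\big)=\det G\cdot\det\Sigma .$$

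The volume starts at $e^{-\Delta}$ and is not changed by Reduce. It is at most $2^n$ under Eq. (5).

**Stretch.** Let $T=(\widehat F+I/10)^{-1/2}$. Claim 5.3 gives $T^{-2}\succeq\Sigma+I/20$. So the new Schur complement $T\Sigma T$ is at most $I$, and $\|XT\|\le\sqrt{20}/20\le1$.

More than half of the eigenvalues of $T^{-2}$ are at most $1/5$, and all are at most $5/4$. Hence the volume is multiplied by $\det T^2\ge2^k$.

**Freeze.** In this case at least $\lceil k/2\rceil$ eigenvalues of $\Sigma$ exceed $1/20$. After the second call to Reduce, we therefore have $I/25\preceq E\preceq2I$.

The new diagonal block of $G$ is $E^{-1/2}U_1^\top FU_1E^{-1/2}$, which is within $25\epsilon_k$ of $I$. The new off-diagonal block $XU_1E^{-1/2}$ has norm at most $5\epsilon_k$. So $\|G-I\|$ grows by at most $30\epsilon_k$. Each freeze at least halves $k$, so the total growth is at most

$$\frac{30}{2000}\sum_{j\ge0}2^{-j/4}<\frac1{10}.$$

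By Eq. (6), the new Schur complement is at most $U_2^\top\Sigma U_2\preceq I$. The new $X$ has blocks $XU_2$ and $E^{-1/2}U_1^\top(F-\widehat F)U_2$, so its norm is at most $6\epsilon_k\le1$. Thus Eq. (5) persists.

A freeze multiplies the volume by $1/\det E\ge2^{-k}$. All freezes together therefore reduce it by a factor of at most $2^{2n}$.

**The cost.** The volume bounds show that the sum of $k$ over all stretches is at most $3n+2\Delta$. By Claim 5.3, the stretches cost $O(n^3+n^2\Delta)$ in total. A freeze costs $O(n^2k/\epsilon_k^2)=O(n^3\sqrt{k/n})$, and these costs sum to $O(n^3)$. ∎

### 5.4 Combining the phases

*Proof of Theorem 5.1.* Suppose all calls succeed. In line 5, the matrix $M=V^\top A_\star V$ satisfies $0.9I\preceq M\preceq1.1I$. The last call costs $O(n^3/\delta^2)$ and gives

$$\pm(\widehat M-M)\preceq\tfrac\delta2I\preceq\delta M .$$

This is Eq. (1) after a change of basis. Lemmas 5.2 and 5.4 bound the remaining cost by $O(n^3+H(\lambda))$.

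Since $H(\lambda)\le n^3\log\kappa$, a run without failures makes $O(n+n\log\kappa)=O(ne^n)$ calls to Lemma 3.4. For a large enough $C_0$, a union bound over the first failing call bounds the failure probability by $e^{-n}$.

Each measurement takes $O(n^2)$ operations to prepare and record. Each call may be assumed to make at least $n$ measurements, and it comes with $O(1)$ matrix products and eigendecompositions. This gives the time bound. ∎

## 6 Lower bound by a self-normalized potential function

This section proves that Theorem 5.1 is optimal.

**Theorem 6.1 (Lower bound).** *Suppose Part 2 of Assumption 1.2 holds, $\delta\le1/2000$, and $\lambda_1\ge\dots\ge\lambda_n>0$. Consider any adaptive randomized algorithm, which may know $\lambda$. Suppose that for every $A_\star\in\mathcal C(\lambda)$, with probability at least $2/3$, it satisfies Eq. (1) using at most $m$ measurements. Then*

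$$m\ge c\,\big(n^3/\delta^2+H(\lambda)\big).$$

Section 6.1 sets up integration by parts. Section 6.2 proves the first term, and Sections 6.3 and 6.4 prove the second. By truncating and padding, we may assume that the algorithm makes exactly $m$ nonzero queries on every input. Throughout, $\Lambda=\operatorname{diag}(\lambda)$ and $\beta=1/50$.

### 6.1 The posterior score

In both constructions, $A_\star$ is a polynomial function of a parameter $\theta$ with a nondegenerate Gaussian prior density $p_0$. It is positive definite almost surely. Write $q_t=u_t^\top A_\star u_t$.

We enlarge the answer to each query to the pair

$$x_t=\log q_t+\zeta_t,\qquad x_t'=\log q_t+\zeta_t'.$$

Here $\zeta_t=\log\xi_t$, so $x_t=\log b_t$. The variable $\zeta'_t$ is independent, with density $\rho_0(x)=\cos^2(\pi x/2)$ on $[-1,1]$. This density is continuously differentiable on $\mathbb R$ and has Fisher information $\pi^2$. The algorithm ignores $x'_t$. The analysis uses it to read $q_t$ from the transcript up to a factor of $e$.

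Let $\mathcal F_t$ consist of the algorithm's random seed and the first $t$ pairs. Given $\mathcal F_t$, the posterior density is

$$p_t(\theta)\ \propto\ p_0(\theta)\prod_{s\le t}\rho\big(x_s-\log q_s(\theta)\big)\,\rho_0\big(x'_s-\log q_s(\theta)\big).$$

Its score $S_t=\nabla\log p_t(\theta)$, evaluated at the true parameter, satisfies

$$S_t=S_{t-1}+\psi_t\nabla_\theta\log q_t,\qquad\psi_t:=-\frac{\rho'}{\rho}(\zeta_t)-\frac{\rho_0'}{\rho_0}(\zeta'_t). \tag{7}$$

The gradient is taken with $u_t$ fixed. The pair $(\zeta_t,\zeta_t')$ is independent of $\theta$ and $\mathcal F_{t-1}$. We have $\mathbb E\psi_t=0$ and $\mathbb E\psi_t^2\le K':=K+\pi^2$.

**Lemma 6.2 (Integration by parts).** *Let the direction $v$ and the function $f(\theta)$ be determined by $\mathcal F_t$. Suppose $f$ is bounded, $f$ is continuously differentiable on almost every line parallel to $v$, and $\partial_vf$ is integrable under $p_0$. Then*

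$$\mathbb E[\partial_vf\mid\mathcal F_t]=-\mathbb E[f\cdot\langle S_t,v\rangle\mid\mathcal F_t],$$

*and both sides are finite.*

*Proof.* Fix the transcript. For each $s$, the product of the two likelihood factors is a continuously differentiable function of $q_s$ with compact support in $(0,\infty)$. So $p_t$ is continuously differentiable and bounded by a multiple of $p_0$. Its gradient is bounded by a polynomial times $p_0$. We may therefore integrate by parts along almost every line parallel to $v$, with no boundary terms. Finally, $\nabla p_t=0$ wherever $p_t=0$, because $p_t$ is nonnegative. ∎

### 6.2 The accuracy term

**Lemma 6.3.** *Under the assumptions of Theorem 6.1, $m\ge cn^3/\delta^2$.*

*Proof.* Let the parameter be $B\in\mathbb R^{\lfloor n/2\rfloor\times\lceil n/2\rceil}$, with independent $\mathcal N(0,\beta^2/n)$ entries. It has $N\ge n^2/5$ entries. Set

$$A_\star=\Lambda^{1/2}T_B^\top T_B\Lambda^{1/2},\qquad T_B=\begin{pmatrix}I&B\\0&I\end{pmatrix}.$$

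By Fact 3.2 and Markov's inequality, $\|B\|\le1/4$ with probability at least $5/6$. In that case $I/2\preceq T_B^\top T_B\preceq2I$, so $A_\star\in\mathcal C(\lambda)$.

Let $\widehat B$ be the upper right block of $\Lambda^{-1/2}A\Lambda^{-1/2}$, where $A$ is the output. If $\|B\|\le1/4$ and Eq. (1) holds, then $\|B-\widehat B\|\le2\delta$. So with probability at least $1/2$,

$$\|B-\widehat B\|_F\le r:=2\delta\sqrt n .$$

Write $\Lambda^{1/2}u_t=(x,y)$. Then $q_t=\|x+By\|^2+\|y\|^2$, and

$$\|\nabla_B\log q_t\|_F=2\|x+By\|\,\|y\|/q_t\le1 .$$

The increments in Eq. (7) are orthogonal, so $\mathbb E\|S_m\|_F^2\le Nn/\beta^2+K'm$.

Let $Y=B-\widehat B$ and consider the vector field $f=Y/(\|Y\|_F^2+r^2)^{1/2}$. It has norm at most one, and

$$\operatorname{div}f=\frac{(N-1)\|Y\|_F^2+Nr^2}{(\|Y\|_F^2+r^2)^{3/2}} .$$

The divergence is nonnegative, and it is at least $N/(3r)$ when $\|Y\|_F\le r$. Hence

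$$\frac N{6r}\le\mathbb E\operatorname{div}f=-\mathbb E\langle f,S_m\rangle\le\sqrt{2500Nn+K'm},$$

where the second step applies Lemma 6.2 to each coordinate and the third is Cauchy–Schwarz. Squaring gives $K'm\ge Nn\big(\frac1{720\delta^2}-2500\big)$. For $\delta\le1/2000$, this is at least $Nn/(1440\delta^2)$. ∎

### 6.3 Analysis of One Iteration

We now use a second prior. Let $Z\in\mathbb R^{n\times n}$ have independent $\mathcal N(0,\beta^2/n)$ entries, and set

$$M=\Lambda^{1/2}(I+Z),\qquad A_\star=M^\top M .$$

The parameter is $M$. Let $S_{t,i}\in\mathbb R^n$ be the part of the score that belongs to row $i$. Define the information matrices and the potential function by

$$J_{t,i}:=\frac{n^2}{\lambda_i}I+\sum_{s\le t}e^{-x'_s}u_su_s^\top,\qquad\Phi_t:=\sum_{i=1}^ni^2\,S_{t,i}^\top J_{t,i}^{-1}S_{t,i}.$$

Each $J_{t,i}$ is determined by $\mathcal F_t$. Since $\mathbb E\|S_{0,i}\|^2=n^2/(\beta^2\lambda_i)$, we have

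$$\mathbb E\Phi_0=\sum_ii^2/\beta^2=O(n^3). \tag{8}$$

Fix a step $t$. We abbreviate $u=u_t$, $q=q_t$, $J_i=J_{t-1,i}$ and $S_i=S_{t-1,i}$. Let $z=Mu$, so that $q=\|z\|^2$, and define

$$a=\frac u{\sqrt q},\qquad\alpha_i=\frac{z_i}{\sqrt q},\qquad\ell_i=a^\top J_i^{-1}a,\qquad w_i=S_i^\top J_i^{-1}a .$$

Note that $\sum_i\alpha_i^2=1$. We measure the progress of the query, and its correlation with the score, by

$$\Gamma_t:=\sum_ii\log(1+\ell_i),\qquad Q_t:=\sum_i\frac{i^2w_i^2}{1+\ell_i}.$$

Since $J_1\preceq\dots\preceq J_n$, we have $\ell_1\ge\dots\ge\ell_n$. Keeping only the first $i$ terms of $\Gamma_t$ gives

$$i^2\log(1+\ell_i)\le2\Gamma_t\qquad\text{for every }i. \tag{9}$$

**Lemma 6.4 (Progress requires correlation).** $\mathbb E\Gamma_t\le8+2\,\mathbb E\sqrt{Q_t}$.

*Proof.* Condition on $\mathcal F_{t-1}$, and write $\mathbb E'$ for the conditional expectation. The vectors $v_i=J_i^{-1}u$ and the numbers $s_i=u^\top v_i>0$ are now fixed, and $\ell_i=s_i/q$. Define

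$$f_i(M):=\frac{z_i}{s_i}\log\Big(1+\frac{s_i}{\|z\|^2}\Big).$$

By Fact 3.3, $|f_i|\le s_i^{-1/2}$. Let $\partial_i$ denote the derivative when row $i$ of $M$ moves in direction $v_i$. This motion changes $z_i$ at rate $s_i$ and fixes the other coordinates of $z$. Hence

$$\partial_if_i=\log(1+\ell_i)-2\alpha_i^2\frac{\ell_i}{1+\ell_i}.$$

Almost every line in this direction avoids $z=0$, since $n\ge2$. The singularity of $\partial_if_i$ at $z=0$ is logarithmic, so it is integrable under the prior. Thus Lemma 6.2 applies, and $\mathbb E'\Gamma_t$ is finite. By Fact 3.3 again,

$$|f_i\cdot\langle S_i,v_i\rangle|=|\alpha_iw_i|\,\frac{\log(1+\ell_i)}{\ell_i}\le\frac{|\alpha_iw_i|}{\sqrt{1+\ell_i}} .$$

Therefore

$$\begin{aligned}
\mathbb E'\Gamma_t&\le\mathbb E'\sum_i|\alpha_i|\frac{i|w_i|}{\sqrt{1+\ell_i}}+2\,\mathbb E'\sum_i\alpha_i^2\frac{i\ell_i}{1+\ell_i}\\
&\le\mathbb E'\sqrt{Q_t}+2\,\mathbb E'\sqrt{2\Gamma_t}\\
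&\le\mathbb E'\sqrt{Q_t}+\tfrac12\mathbb E'\Gamma_t+4 .
\end{aligned}$$

The first step sums Lemma 6.2 over $i$ with weights $i$. The second step uses Cauchy–Schwarz for the first sum. For the other sum it uses $(\frac{\ell_i}{1+\ell_i})^2\le\log(1+\ell_i)$ and Eq. (9). The third step is the AM–GM inequality. Rearranging and taking expectations proves the lemma. ∎

**Lemma 6.5 (Correlation lowers the potential).** *There is a constant $C_1$ such that*

$$\mathbb E\Phi_t\le\mathbb E\Phi_{t-1}-\frac1{2e}\mathbb EQ_t+C_1\mathbb E\Gamma_t ,$$

*and all these expectations are finite.*

*Proof.* Let $\psi=\psi_t$ and $\gamma=e^{-\zeta'_t}\in[1/e,e]$. The gradient of $\log q$ with respect to row $i$ is $2\alpha_ia$. So

$$S_{t,i}=S_i+2\psi\alpha_ia,\qquad J_{t,i}=J_i+\gamma aa^\top .$$

The Sherman–Morrison formula gives

$$S_{t,i}^\top J_{t,i}^{-1}S_{t,i}-S_i^\top J_i^{-1}S_i=-\frac{\gamma w_i^2}{1+\gamma\ell_i}+\frac{4\psi\alpha_iw_i}{1+\gamma\ell_i}+\frac{4\psi^2\alpha_i^2\ell_i}{1+\gamma\ell_i}.$$

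Condition on $M$ and $\mathcal F_{t-1}$, so that only $\psi$ and $\gamma$ are random. The first term is at most $-\frac{w_i^2}{e(1+\ell_i)}$. The third term has expectation at most $4eK'\alpha_i^2\frac{\ell_i}{1+\ell_i}$.

In the middle term, $\psi$ and $\gamma$ are dependent. We have

$$\begin{aligned}
\mathbb E\frac{4\psi\alpha_iw_i}{1+\gamma\ell_i}&=4\alpha_iw_i\,\mathbb E\Big[\psi\Big(\frac1{1+\gamma\ell_i}-\frac1{1+\ell_i}\Big)\Big]\\
&\le4e^2\sqrt{K'}\,|\alpha_iw_i|\frac{\ell_i}{(1+\ell_i)^2}\\
&\le\frac{w_i^2}{2e(1+\ell_i)}+C\alpha_i^2\frac{\ell_i}{1+\ell_i},
\end{aligned}$$

where the first step uses $\mathbb E\psi=0$, the second uses $\gamma\in[1/e,e]$, and the third is the AM–GM inequality.

Multiply by $i^2$ and sum over $i$. By Fact 3.3 and Eq. (9),

$$\sum_i\alpha_i^2\,\frac{i^2\ell_i}{1+\ell_i}\le2\Gamma_t .$$

This proves the inequality conditionally on $M$ and $\mathcal F_{t-1}$.

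Finiteness follows by induction from Eq. (8). Cauchy–Schwarz gives $w_i^2\le\ell_i\,S_i^\top J_i^{-1}S_i$, so $Q_t\le\Phi_{t-1}$. If $\mathbb E\Phi_{t-1}$ is finite, then so is $\mathbb EQ_t$. Lemma 6.4 then bounds $\mathbb E\Gamma_t$, and the conditional inequality bounds $\mathbb E\Phi_t$. ∎

### 6.4 Progress over multiple iterations

**Lemma 6.6.** *For every adaptive sequence of $T$ nonzero queries,*

$$\mathbb E\sum_ii\log\frac{\det J_{T,i}}{\det J_{0,i}}\le C(T+n^3).$$

*Proof.* Let $\mu=1/(4eC_1)$. Then

$$\sum_{t\le T}\mathbb E\Gamma_t\le\Big(8+\frac1\mu\Big)T+\mu\sum_{t\le T}\mathbb EQ_t\le\Big(8+\frac1\mu\Big)T+2e\mu\,\mathbb E\Phi_0+\frac12\sum_{t\le T}\mathbb E\Gamma_t .$$

The first step uses Lemma 6.4 and $2\sqrt{Q_t}\le\mu Q_t+1/\mu$. The second step sums Lemma 6.5 over $t$ and uses $\Phi_T\ge0$. With Eq. (8), we obtain $\sum_t\mathbb E\Gamma_t=O(T+n^3)$.

Step $t$ increases $\log\det J_i$ by $\log(1+\gamma\ell_i)\le e\log(1+\ell_i)$. So the left side of the lemma is at most $e\sum_t\mathbb E\Gamma_t$. ∎

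*Proof of Theorem 6.1.* By Fact 3.2, $\|Z\|\le1/4$ with probability at least $5/6$. In that case the $i$-th singular value of $M$ lies between $\frac34\sqrt{\lambda_i}$ and $\frac54\sqrt{\lambda_i}$, so $A_\star\in\mathcal C(\lambda)$. Let $\mathcal E$ be the event that $A_\star\in\mathcal C(\lambda)$ and the output $A$ satisfies Eq. (1). Then $\Pr[\mathcal E]\ge1/2$.

After the algorithm stops, we append $n^3$ queries. If $A\succ0$, we query each column of $A^{-1/2}$ exactly $n^2$ times. Otherwise we query arbitrary nonzero vectors. Let $T=m+n^3$.

On $\mathcal E$, each appended query has $q_t\le2$, and hence $e^{-x'_t}\ge1/(2e)$. Therefore

$$J_{T,i}\succeq\frac{n^2}{\lambda_i}I+\frac{n^2}{2e}A^{-1}\succeq\frac{n^2}{\lambda_i}\Big(I+\frac{\lambda_i}{3e}A_\star^{-1}\Big).$$

The $j$-th eigenvalue of $A_\star$ is at most $2\lambda_j$. So on $\mathcal E$,

$$\log\frac{\det J_{T,i}}{\det J_{0,i}}\ge\sum_j\log\Big(1+\frac{\lambda_i}{6e\lambda_j}\Big)\ge h_i-3n .$$

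The left side is always nonnegative. Lemma 6.6 now gives

$$\tfrac12\big(H(\lambda)-3n^3\big)\le C(m+2n^3).$$

Lemma 6.3 gives $n^3\le n^3/\delta^2=O(m)$. Hence $n^3/\delta^2+H(\lambda)=O(m)$. ∎

*Proof of Theorem 1.3 and Corollary 1.4.* Within $\mathcal C(\lambda)$, the value of $H$ varies by $O(n^3)$, and the condition number is at most $4\lambda_1/\lambda_n$. So Theorems 5.1 and 6.1 give Theorem 1.3.

The upper bound in the corollary follows from $H(\lambda)\le n^3\log\kappa$. For the lower bound, take $\lfloor n/2\rfloor$ eigenvalues equal to $\kappa/4$ and the rest equal to $1$. Every matrix in $\mathcal C(\lambda)$ then has condition number at most $\kappa$, and $H(\lambda)=\Omega(n^3\log(\kappa/4))$. ∎

## References

[AKS18] M. Azizyan, A. Krishnamurthy, A. Singh. Extreme compressive sampling for covariance estimation. *IEEE Trans. Inf. Theory*, 2018. arXiv:1506.00898.

[AKT+23] D. Alabi, P. K. Kothari, P. Tankala, P. Venkat, F. Zhang. Privately estimating a Gaussian: efficient, robust and optimal. *STOC*, 2023. arXiv:2212.08018.

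[BLM13] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[CCG15] Y. Chen, Y. Chi, A. Goldsmith. Exact and stable covariance estimation from quadratic sampling via convex programming. *IEEE Trans. Inf. Theory*, 2015.

[CGYZ26] S. Chen, W. Gong, Q. Ye, Z. Zhang. The log log jam in Gaussian state tomography. arXiv:2607.12983, 2026.

[CZ15] T. T. Cai, A. Zhang. ROP: matrix recovery via rank-one projections. *Ann. Statist.*, 2015.

[FWZ21] J. Fan, W. Wang, Z. Zhu. A shrinkage principle for heavy-tailed data: high-dimensional robust low-rank matrix recovery. *Ann. Statist.*, 2021.

[GL95] R. D. Gill, B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

[KLM+14] M. Kapralov, Y. T. Lee, C. Musco, C. Musco, A. Sidford. Single pass spectral sparsification in dynamic streams. *FOCS*, 2014.

[KLSU19] G. Kamath, J. Li, V. Singhal, J. Ullman. Privately learning high-dimensional distributions. *COLT*, 2019.

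[LW82] T. L. Lai, C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.*, 1982.

[QSZ23] L. Qin, Z. Song, R. Zhang. A general algorithm for solving rank-one matrix sensing. arXiv:2303.12298, 2023. Also in *AISTATS*, 2024.

[SAR25] A. Saad-Falcon, B. Ancelin, J. Romberg. Global convergence of adaptive sensing for principal eigenvector estimation. arXiv:2505.10882, 2025.

[Sha13] O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*, 2013.

[Ste81] C. Stein. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, 1981.

[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[YWH+23] Q. Yu, Y. Wang, B. Huang, Q. Lei, J. D. Lee. Sample complexity for quadratic bandits: Hessian dependent bounds and optimal algorithms. *NeurIPS*, 2023. arXiv:2306.12383.

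[ZJD15] K. Zhong, P. Jain, I. S. Dhillon. Efficient matrix sensing using rank-1 Gaussian measurements. *ALT*, 2015.

## Appendix

**Roadmap.** Appendix A proves the estimation lemma used by the algorithm. Appendix B proves the lower bound for non-adaptive measurements.

### A Proofs of Preliminary Lemmas

*Proof of Lemma 3.4.* Both procedures query $Lg$ for independent $g\sim\mathcal N(0,I)$. The answer is $b=\xi q$ with $q=g^\top Mg$.

**Part 1.** We have $\mathbb Eb=\operatorname{tr}M$ and $\mathbb Eb^2\le3K(\operatorname{tr}M)^2$. By Chebyshev's inequality, the mean of $O(K)$ answers is within $\frac13\operatorname{tr}M$ of $\operatorname{tr}M$ with probability at least $3/4$. The median of $O(n)$ such means has the same accuracy with probability at least $1-e^{-C_0n}$. We return $3/2$ times this median.

**Part 2.** For a threshold $R$ chosen below, we return

$$\widehat M=\frac1{2N}\sum_{t=1}^N\min\{b_t,R\}\,(g_tg_t^\top-I).$$

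Fix a unit vector $v$ and let $Y=\langle g,v\rangle^2-1$. The Gaussian fourth-moment formula gives $\mathbb E[bY]=2v^\top Mv$. For every integer $k\ge1$,

$$\mathbb E[b^2|Y|^k]\le K(\mathbb Eq^4)^{1/2}(\mathbb EY^{2k})^{1/2}\le k!\,C^kD^2 .$$

The first step uses the independence of $\xi$ and Cauchy–Schwarz. The second uses the moments of a squared Gaussian, together with the bound $(\mathbb Eq^4)^{1/4}\le105^{1/4}\operatorname{tr}M$ from Minkowski's inequality.

Let $X=\min\{b,R\}\,Y$. Then

$$|\mathbb EX-\mathbb E[bY]|\le\mathbb E[b^2|Y|]/R\le CD^2/R .$$

We choose $R=2CD^2/\eta$, so this bias is at most $\eta/2$. For $k\ge2$ we have $\mathbb E|X|^k\le k!\,C^kD^2R^{k-2}$. Since $R\eta=O(D^2)$, Fact 3.1 shows that the empirical mean of $X$ is within $\eta/2$ of $\mathbb EX$, except with probability $2\exp(-cN\eta^2/D^2)$.

On this event, $|v^\top(\widehat M-M)v|\le\eta/2$. A union bound over the vectors in Fact 3.2 shows that $N=O(nD^2/\eta^2)$ suffices. ∎

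### B Non-adaptive Measurements

**Proposition B.1.** *Suppose Part 2 of Assumption 1.2 holds, $n\ge6$, $\kappa\ge2$ and $\delta<1/3$. Suppose an algorithm chooses $u_1,\dots,u_m$ before seeing any answer, and satisfies Eq. (1) with probability at least $2/3$ for every matrix of condition number at most $\kappa$. Then $m\ge cn^2\kappa^2$.*

*Proof.* Let $v$ be a uniformly random unit vector, and let $A_j=I-(1-j/\kappa)vv^\top$ for $j=1,2$. Since $v^\top A_2v=2v^\top A_1v$, no output satisfies Eq. (1) for both matrices. So for every $v$, the two laws of the transcript are at total variation distance at least $1/3$.

For a nonzero query $u_t$, let $y=\langle u_t,v\rangle^2/\|u_t\|^2$. The two laws of $\log b_t$ are translates of $\rho$, and the shift between them is

$$\Delta_t=\log\frac{1-y+2y/\kappa}{1-y+y/\kappa}\le\frac{y}{\kappa(1-y)} .$$

The ratio $y/(1-y)$ is a quotient of independent chi-squared variables with $1$ and $n-1$ degrees of freedom. Hence

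$$\mathbb E\Delta_t^2\le\frac3{(n-3)(n-5)\kappa^2}.$$

The bound on the Fisher information gives

$$\int\big(\sqrt{\rho(x-\Delta_t)}-\sqrt{\rho(x)}\big)^2dx\le K\Delta_t^2/4 .$$

This squared Hellinger distance is subadditive over independent observations, and it bounds the squared total variation distance from above. Averaging over $v$ and the queries gives

$$\frac19\le\frac{3Km}{4(n-3)(n-5)\kappa^2},$$

which proves the proposition. ∎
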